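\documentclass[]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\by}{\bi{y}}
\newcommand{\hy}{\hat{\bi{y}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[]{Equation of state of a fluid given only the speed of sound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density and heat capacity of a fluid are commonly obtained from the speed of sound by integrating differential equations, whose initial conditions come from volumetric and calorimetric measurements. We prove that statistical mechanics makes these conditions redundant for classical rigid molecules with short-range many-body forces and for monatomic quantum gases with smooth short-range pair forces. The low-pressure expansion of the speed of sound on any temperature interval determines every virial coefficient. Hence, it determines the equation of state where the virial series converges and in the states analytically connected to that region. For a classical monatomic gas whose short-range pair potential is bounded outside a hard core, we give a reconstruction from a polynomial fitted to $N$ noisy data, with the degree selected by Bayesian evidence. For any $\nu>0$, if the gas is sufficiently dilute, the errors of density and heat capacity are at most $N^{-1/2+\nu}$ with probability tending to one. When soft repulsive walls are allowed, we find the exact order of the worst-case error of the classical second virial coefficient, given its acoustic counterpart to within $\varepsilon$. For tails bounded by a multiple of $r^{-6}$, it is $[\ln(1/\varepsilon)]^{-3/4}$.
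\end{abstract}

\section{Introduction}
A problem in the metrology of fluids is to convert the speed of sound, which can be measured very accurately, into density and heat capacity. Thermodynamics links these quantities by partial differential equations, whose solution requires two functions to be prescribed on an isobar \cite{Lago,TruslerLemmon} or on an isotherm \cite{Estrada}. In a dilute gas, each virial coefficient is similarly related to its acoustic counterpart by a second-order equation, which leaves two constants free; the case of the second virial coefficient was discussed in \cite{Bruch,Boyd}. A successful alternative is to postulate a model with a few parameters, such as a square-well potential, and to fit it to the acoustic data \cite{Gillis,TWZ}. In both approaches, a model must be chosen. Mana, Giuliano Albo, and Lago \cite{Mana}, developing an idea of Gull \cite{Gull}, proposed to let the Bayesian evidence choose the polynomials entering the integration, the initial conditions being given.

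We ask whether either initial conditions or a parametric model are needed at all. We prove that they are not, for classical rigid molecules with short-range many-body forces and for monatomic quantum gases with smooth short-range pair forces (theorem \ref{th1}). The reason is that the solutions left free by thermodynamics cannot be differences of virial coefficients. In the classical case they grow too fast at low temperature; in the quantum case they oscillate at high temperature. To our knowledge, uniqueness was previously obtained only by supplying initial values or a functional form.

We then study noisy data, for classical monatomic gases with pair forces. If the potential is bounded outside a hard core and the gas is dilute, polynomials in $p/T$ and $1/T$ lead to a convergent solution having no free constants, and the evidence of \cite{Mana} delivers almost the parametric rate (theorem \ref{th2}). If the repulsive wall is unknown, the second virial coefficient depends on the acoustic one with a logarithmic modulus of continuity, whose order we find exactly (theorem \ref{th3}).

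\section{Problem statement}
We compare fluids having the same molecular mass, which we set to one together with the Boltzmann constant. A tilde marks the quantities of the second fluid. Let $\rho$, $p$, $T$, $c_p$, and $w$ be the density, pressure, temperature, isobaric heat capacity, and speed of sound. We put $\beta=1/T$ and $P=\beta p$, and fix an interval $I=[\beta_0,\beta_1]$ with $0<\beta_0<\beta_1$. The letters $C$ and $K$ denote positive constants that may change from line to line.

A fluid is described by its ideal-gas isochoric heat capacity, $c(\beta)$, and by its residual Helmholtz energy per molecule, $\phi/\beta$. The virial series is
\begin{equation}\label{virial}
 \phi(\rho,\beta)=\sum_{n\ge1}\phi_n(\beta)\rho^n .
\end{equation}
Since $P=\rho(1+\rho\phi_\rho)$, the $(n+1)$-th virial coefficient is $n\phi_n$; the second is $B=\phi_1$. The identity $w^2=(\partial p/\partial\rho)_s$, where $s$ is the entropy, reads
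\begin{equation}\fl\label{sound}
 \beta w^2=1+2\rho\phi_\rho+\rho^2\phi_{\rho\rho}
 +\frac{(1+\rho\phi_\rho-\rho\beta\phi_{\rho\beta})^2}{c-\beta^2\phi_{\beta\beta}}
 =\sum_{n\ge0}A_n(\beta)P^n .
\end{equation}
The last equality, between formal series, defines the acoustic coefficients $A_n$. We have $A_0=1+1/c$ and, by collecting the terms containing $\phi_n$,
\begin{equation}\label{rec}
 A_n=c^{-2}L_n\phi_n+Q_n \qquad (n\ge1),
\end{equation}
where $Q_n$ depends only on $\beta$, $c$, and $\phi_1,\ldots,\phi_{n-1}$ with their derivatives. With $D=\beta\,\rmd/\rmd\beta$, the operator is
\begin{equation}\fl\label{Ln}
 L_n=D^2-2\mu_nD+\mu_n^2+\omega_n^2,\qquad \mu_n=nc+\frac12,\qquad \omega_n^2=nc(c+1)-\frac14 .
\end{equation}
When $c$ is constant, the solutions of $L_n\psi=0$ are the combinations of $\beta^{\mu_n\pm\rmi\omega_n}$. The problem is to decide whether two fluids can differ by such solutions and, if they cannot, how accurately noisy values of $w$ fix the equation of state.

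\section{Pre-data information}
The only information that we use in place of the initial conditions is that the fluid is made of interacting molecules. In terms of a suitably normalised activity $z$, the Mayer series are $P=\sum_{k\ge1}b_kz^k$ and $\rho=\sum_{k\ge1}kb_kz^k$, with $b_1=1$ \cite{Ruelle}. By eliminating $z$, we see that $\phi_n$ is a polynomial in $b_2,\ldots,b_{n+1}$. If $b_k$ is given the weight $k-1$, each of its monomials has weight $n$.

\subsection{Classical fluids}\label{classical}
Let $\xi$ be the position and orientation of a rigid molecule, and $\rmd\xi$ the volume element times the uniform probability on the orientations. The potential energy is a sum of $k$-body terms, $k\ge2$. Each $v_k(\xi_1,\ldots,\xi_k)$ is measurable, symmetric, translation invariant, and bounded below; it may take the value $+\infty$. The forces have short range, in the sense that
\begin{equation}\label{short}
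 \sup_{\xi_1,\ldots,\xi_j}\int\min(1,|v_k|)\,\rmd\xi_{j+1}\cdots\rmd\xi_k<\infty \qquad (1\le j<k).
\end{equation}
Internal motions that do not affect the forces, such as quantised vibrations, enter through $c$. We assume only that $c$ is real-analytic, that $c\ge3/2$, and that $c$ has a finite limit as $\beta\to\infty$.

For a set $J$ of at least two molecules, let $f_J=\exp(-\beta v_{|J|})-1$, evaluated on those molecules. Then $k!\,b_k$ is the sum of the integrals of $\prod_{J\in G}f_J$ over the connected hypergraphs $G$ on $\{1,\ldots,k\}$, with the position of molecule 1 held fixed. For complex $\beta$ with $\re\beta>0$,
\begin{equation}\label{mayer}
 |f_J|\le \rme^{K\re\beta}\min(2,|\beta|\,|v_{|J|}|),
\end{equation}
where $v_{|J|}\ge-K$.

Starting from molecule 1, we choose edges of $G$ in succession, each containing both a molecule already reached and a new one. At most $k-1$ edges are needed to reach all the molecules. We bound the other factors by $2\rme^{K\re\beta}$ and integrate the chosen ones in reverse order. By (\ref{short}) and (\ref{mayer}), each integration gives at most $C(1+|\beta|)\rme^{K\re\beta}$. Hence, $b_k$ is holomorphic and bounded by $C(1+|\beta|)^{k-1}\rme^{K\re\beta}$. By adding the weights, $\phi_n$ is holomorphic for $\re\beta>0$ and
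\begin{equation}\label{growth}
 |\phi_n(\beta)|\le C_n(1+|\beta|)^n\rme^{K_n\re\beta}.
\end{equation}

\subsection{Quantum gases}\label{quantum}
Here, we consider spinless bosons or fermions, with $c=3/2$ and the exchange effects included in $\phi$. They interact by an even pair potential $v$ that is smooth and integrable with all its derivatives. Attraction and bound states are allowed. The Fourier transform $\hat v$ is bounded and decays faster than any power.

In the Feynman--Kac representation \cite{Ginibre,PU}, the $k$ particle paths join into $\ell$ closed loops and
\begin{equation}\fl\label{loops}
 b_k=\sum_{\ell=1}^k\frac{(\pm\lambda^3)^{k-\ell}}{\ell!}
 \sum_{j_1+\cdots+j_\ell=k}\frac{J_{j_1\ldots j_\ell}(\beta)}{(j_1\cdots j_\ell)^{5/2}},
 \qquad \lambda=\hbar\sqrt{2\pi\beta},
\end{equation}
where $j_i\ge1$ is the number of paths in the $i$-th loop. When expanded in powers of $v$, the connected loop integral is
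\begin{equation}\fl\label{dyson}
 J_{j_1\ldots j_\ell}=\sum_{d\ge0}\frac{(-\beta)^d}{d!}\sum_{e_1,\ldots,e_d}
 \int_{[0,1]^d}\rmd\tau\int\rmd x_2\cdots\rmd x_\ell\,
 \Big\langle\prod_{i=1}^d v\big(r_{e_i}(\tau_i)\big)\Big\rangle .
\end{equation}
The $x_i$ are the base points of the loops, with $x_1=0$. The inner sum runs over the sequences of pairs of paths that connect all the loops; there are at most $k^{2d}$ of them. The separation $r_e(\tau)$ of a pair is a difference of base points plus $\sqrt\beta$ times a centred Gaussian process. The joint law of these processes, over which the brackets average, is independent of $\beta$.

In each term, we choose a spanning tree on the loops and write the factors as Fourier integrals, with momenta $q_i$. The integration over the base points expresses the tree momenta in terms of the others. The average gives $\exp(-\beta\mathcal{Q})$, where $\mathcal{Q}$ is independent of $\beta$ and $0\le\mathcal{Q}\le C_k(\sum_i|q_i|)^2$. By using $\sup|\hat v|$ on the tree and $\int|\hat v|$ elsewhere, each integral is at most $C^d$ for $\re\beta\ge0$. The same argument bounds its $j$-th derivative in $\beta$ by $C_{j,k}^d$, because $\mathcal{Q}^j\le C_k^j\prod_i(1+|q_i|)^{2j}$.

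Owing to the factor $1/d!$, the series (\ref{dyson}) and all its derivatives converge. The sum is holomorphic for $\re\beta>0$, is bounded by $\exp(Ck^2|\beta|)$, and is smooth on $[0,\infty)$. Therefore, {\it each $\phi_n$ is real-analytic for $\beta>0$ and is a smooth function of $\sqrt\beta$ up to $\beta=0$}.

\subsection{Convergence of the virial series}\label{convergence}
We call $\{0<P<P_1,\ \beta_0<\beta<\beta_1\}$ a {\it dilute region} if two conditions hold. First, (\ref{virial}) represents the free energy and converges, with two $\beta$-derivatives, uniformly for $\beta\in I$ and $\rho$ in a complex disc. Second, $P_1$ is so small that the densities lie in this disc and the series in (\ref{sound}) converges.

Dilute regions exist for pair forces that are stable, that is, for which the energy of $k$ molecules is at least $-Kk$. We recall the tree bound \cite{PU}: if complex numbers $f_{ij}$ satisfy $\prod_{\{i,j\}\subset J}|1+f_{ij}|\le\rme^{K|J|}$ for every $J\subset\{1,\ldots,k\}$, then
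\begin{equation}\label{tree}
 \Big|\sum_{G\ {\rm connected}}\ \prod_{ij\in G}f_{ij}\Big|\le\rme^{2Kk}\sum_{G\ {\rm tree}}\ \prod_{ij\in G}|f_{ij}| .
\end{equation}
Since there are $k^{k-2}$ trees, in the classical case $|b_k|\le C^k$ locally uniformly for $\re\beta>0$.

In the quantum case, $|b_k|\le C^k$ holds locally uniformly for real $\beta>0$ \cite{Ginibre,PU}, and section \ref{quantum} gives $|b_k|\le\exp(Ck^2)$ in a complex neighbourhood of $I$. By the two-constants theorem \cite{Ransford}, applied in half-discs, $|b_k|\le C^k$ within a distance of order $1/k$ from $I$. In both cases, the Cauchy estimates justify the termwise differentiation, and the inverse function theorem allows $z$ to be eliminated.

\section{Uniqueness}
Suppose that $A_0,\ldots,A_n$ of two fluids agree on an interval. They are real-analytic, so they agree for all $\beta>0$; in particular, $c=\tilde c$. By induction, assume that $\phi_j=\tilde\phi_j$ for $j<n$. Then, by (\ref{rec}), $\psi=\phi_n-\tilde\phi_n$ solves $L_n\psi=0$ on $(0,\infty)$. We show that $\psi=0$.

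Let the fluids be classical and $\psi\neq0$. As a function of $\ln\beta$, the vector $(\psi,D\psi)$ solves a linear system and never vanishes. As $\beta\to\infty$, the matrix of the system tends to one having eigenvalues $\mu\pm\rmi\omega$, where $\mu\ge(3n+1)/2$ and $\omega>0$. In a suitable real basis, this limit is $\mu$ times the identity plus an antisymmetric matrix. Hence, the logarithmic derivative of the vector length tends to $\mu$, and
\begin{equation}\label{power}
 |\psi|+|D\psi|=\beta^{\mu+o(1)}\qquad(\beta\to+\infty).
\end{equation}

This is compatible with the exponential factor in (\ref{growth}), but that factor can now be removed. By (\ref{growth}), $\psi/\beta^n$ is of exponential type for $\re\beta\ge1$ and bounded on the line $\re\beta=1$. For any $\delta>0$, (\ref{power}) shows that $\rme^{-\delta\beta}\psi/\beta^n$ is bounded also on the real half-line. By the Phragm\'en--Lindel\"of theorem, it is bounded in each of the two quadrants, hence in the half-plane. It is therefore bounded by its supremum on the line, uniformly in $\delta$. By letting $\delta\to0$, we get $|\psi|\le C|\beta|^n$ for $\re\beta\ge1$. The Cauchy estimate on a disc of radius $\beta/2$ then gives $D\psi=O(\beta^n)$ as $\beta\to+\infty$. Since $\mu>n$, this contradicts (\ref{power}).

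Let now the gases be quantum. Then $\psi=a\beta^{\mu_n}\cos(\omega_n\ln\beta+a')$ for some real $a$ and $a'$. It is a smooth function of $\sqrt\beta$ whose zeros accumulate at the origin, so all its Taylor coefficients vanish there. It thus decays faster than any power of $\beta$, which forces $a=0$.

Finally, in a dilute region, $w$ is analytic in $P$. If $w=\tilde w$ in an open subset of that region, all the $A_n$ agree on an interval. Together with the identity theorem for real-analytic functions, this proves the following result.

\begin{theorem}\label{th1}
Consider two classical fluids as in section \ref{classical}, or two quantum gases as in section \ref{quantum}.

(i) If $A_0,\ldots,A_n$ agree on a temperature interval, then $c,\phi_1,\ldots,\phi_n$ agree at all temperatures.

(ii) Let $\cD$ be a dilute region of both fluids, or a connected open set of states that contains one and in which $\rho$, $c_p$, and $w$ of both fluids are real-analytic in $(p,T)$. If $w=\tilde w$ in a non-empty open subset of $\cD$, then $\rho=\tilde\rho$ and $c_p=\tilde c_p$ throughout $\cD$.
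\end{theorem}

The measured states need not be dilute. They may be liquid, provided that they are joined to the gas, for instance around the critical point, by a region where both fluids are analytic. This analyticity is a hypothesis. We also note that a decreasing central pair potential is determined by its classical $B$ \cite{Keller}; by (i), it is determined by the speed of sound.

\section{Polynomial solution}\label{polynomial}
We next turn uniqueness into a procedure. In this section, the gas is classical and monatomic, so $c=3/2$. It has only a central pair potential, such that
\begin{equation}\label{hard}
 v(r)=+\infty\quad(r<1),\qquad |v(r)|\le Mr^{-m}\quad(r\ge1),
\end{equation}
where $m>3$. The procedure uses neither the core diameter nor $M$ and $m$.

If $k$ cores do not overlap, then $\sum_{i<j}|v|\le Kk$. Hence, (\ref{tree}) applies for every complex $\beta$, with $K|\beta|$ in the place of $K$ and $f_{ij}=-1$ inside the core. It follows that $\phi$ is holomorphic in a neighbourhood of $\{0\}\times\mathbb{C}$ in $\mathbb{C}^2$. By (\ref{sound}), the same holds for the measured quantity
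\begin{equation}\label{u}
 u(P,\beta)=\frac{5}{3\beta w^2}-1 ,
\end{equation}
which vanishes at $P=0$. It is not identically zero, because $A_1(0)=10B(0)/3>0$. As for other singular differential equations \cite{Gerard}, holomorphy at the singular point $P=\beta=0$ will replace the initial conditions.

\subsection{Integration without initial conditions}
The enthalpy $h(s,p)$ satisfies $h_s=T$, $h_p=1/\rho$, and $h_{pp}=-h_p^2/w^2$. We define $\theta$, $x$, and $\eta(x,\theta)$ by
\begin{equation}
 s=-\ln p-\frac52\ln\theta,\qquad x=\theta p,\qquad h=\frac{5/2+\eta}{\theta},
\end{equation}
where the zero of entropy is such that $\theta=\beta$ in the ideal gas. In terms of $\phi$,
\begin{equation}\fl
 \frac{\theta}{\beta}=\left[\frac{\exp(\phi-\beta\phi_\beta)}{1+\rho\phi_\rho}\right]^{2/5},\quad
 x=\frac{\theta}{\beta}\rho(1+\rho\phi_\rho),\quad
 \eta=\frac{\theta}{\beta}\Big(\frac52+\rho\phi_\rho+\beta\phi_\beta\Big)-\frac52 .
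\end{equation}
On $\rho=0$, the map $(\rho,\beta)\mapsto(x,\theta)$ is the identity and has unit Jacobian. Therefore, $\eta$ too is holomorphic near $\{0\}\times\mathbb{C}$, and it vanishes at $x=0$.

With $Y=x\partial_x+\theta\partial_\theta$ and $X=x\partial_x-2Y/5$, we have $\partial_s=-2Y/5$ and $p\partial_p=X$. By putting $\alpha=2(1-Y)\eta/5$ and $\gamma=(X+2/5)\eta$, we obtain
\begin{equation}\fl\label{param}
 (P,\beta)=\frac{(x,\theta)}{1+\alpha},\qquad \rho=\frac{x}{1+\gamma},\qquad
 c_p=\frac52\,\frac{1+\alpha}{1+\alpha-Y\alpha},
\end{equation}
and $\theta p^2h_{pp}=(X-3/5)(1+\gamma)$. The equation for $h$ becomes
\begin{equation}\fl\label{fixed}
 \cL\eta=-\frac35\left\{\frac{(1+\gamma)^2}{1+\alpha}
 \left[1+u\Big(\frac{x}{1+\alpha},\frac{\theta}{1+\alpha}\Big)\right]-1-2\gamma+\alpha\right\},
\end{equation}
where $\cL=X^2+X+6Y/25$. The advantage of these variables is that the right-hand side contains only first derivatives of $\eta$. In addition, $\cL$ is diagonal:
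\begin{equation}\label{diag}
 \cL\,x^n\theta^j=\frac{4}{25}\big[(j-\mu_n)^2+\omega_n^2\big]x^n\theta^j .
\end{equation}
For $n\ge1$ and $j\ge0$, the bracket is at least $j-\mu_n-1/4+\omega_n^2=j+9n/4-1\ge n+j$.

We consider the rectangle $\mathcal{R}=[0,P_1]\times I$ and, for double power series, the submultiplicative norms
\begin{equation}
 \|g\|_t=\sum_{n,j}|g_{nj}|\,(tP_1)^n(t\beta_1)^j .
\end{equation}
We take as the unknown $g=\cL\eta$, among the series containing only terms with $n\ge1$. By (\ref{diag}), $\alpha$ and $\gamma$ are linear in $g$, with $\|\alpha\|_2,\|\gamma\|_2\le7\|g\|_2$.

If $\|\alpha\|_2\le1/4$, then $\|(1+\alpha)^{-n-j}\|_2\le(4/3)^{n+j}$. Hence, the composed $u$ in (\ref{fixed}) has $\|\cdot\|_2$ norm at most $\|u\|_4$, and it is Lipschitz in $\alpha$ with constant $C\|u\|_4$. The terms of (\ref{fixed}) not containing $u$ are at least quadratic in $(\alpha,\gamma)$. Consequently, there are small absolute constants $\delta_0,\delta_1>0$ such that, when $\|u\|_4\le\delta_0$, the right-hand side of (\ref{fixed}) is a contraction of the ball $\|g\|_2\le\delta_1$, with ratio $1/2$. Its iteration from $g=0$ converges to the unique fixed point in the ball, which is a Lipschitz function of $u$.

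To evaluate (\ref{param}) at $(P,\beta)\in\mathcal{R}$, we put $(x,\theta)=(\zeta P,\zeta\beta)$ and solve $\zeta=1+\alpha(\zeta P,\zeta\beta)$. As functions of $\zeta$, both $\alpha$ and $\gamma$ are holomorphic and bounded by $7\|g\|_2$ for $|\zeta|<2$, and $Y=\zeta\partial_\zeta$. By the Cauchy estimates, for small $\delta_1$ this is a contraction on $|\zeta-1|\le1/4$, and $\zeta$, $\rho$, and $c_p$ are Lipschitz functions of $g$.

Fix now $\Xi>1$. Since $u$ and $\eta$ are holomorphic near $\{0\}\times\mathbb{C}$ and vanish on it, for every sufficiently small $P_1$ the true gas satisfies
\begin{equation}\label{small}
 \|u\|_{4\Xi}\le\delta_0/2\le1,\qquad \|\cL\eta\|_2\le\delta_1 .
\end{equation}
The fixed point is then the true one. Let $\hat u$ be a polynomial vanishing at $P=0$, with $\|\hat u-u\|_4\le\delta_0/2$, and let $\hat\rho$ and $\hat c_p$ be obtained by using it in (\ref{fixed}) and (\ref{param}). We have shown that
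\begin{equation}\label{lip}
 \max_{\mathcal{R}}\big(|\hat\rho-\rho|+|\hat c_p-c_p|\big)\le C\|\hat u-u\|_4 .
\end{equation}

\subsection{Degree selection}
Let the data $\by=\bi{u}+\bepsilon$ be the values of $u$ on a uniform $\sqrt N\times\sqrt N$ grid of $\mathcal{R}$, plus independent zero-mean Gaussian errors of fixed unknown variance $\sigma^2>0$. For $1\le q\le N^{1/5}$, the $q$-th model is spanned by the $l_q=q(q+1)/2$ monomials $P^n\beta^j$ having $n\ge1$ and $n+j\le q$. Let $\hy_q$ be the least-squares fit and $S_q=|\by-\hy_q|^2$. Apart from factors independent of $q$, the evidence derived in \cite{Mana} is
\begin{eqnarray}\nonumber
 \fl\int_0^\infty\rmd\sigma\,\sigma^{l_q-N-1}\rme^{-S_q/(2\sigma^2)}
 \int_\sigma^\infty\rmd\tau\,\tau^{-l_q-1}\rme^{-|\hy_q|^2/(2\tau^2)}\\
 \propto Z_q=\int_0^1t^{l_q/2-1}\big(S_q+t|\hy_q|^2\big)^{-N/2}\,\rmd t, \label{evidence}
\end{eqnarray}
where $t=\sigma^2/\tau^2$. Let $\hat q$ maximise $Z_q$, and let $\hat u$ be the corresponding least-squares polynomial.

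We need two inequalities for a polynomial $\pi$ of degree at most $q\le N^{1/5}$, whose vector of grid values is $\bpi$:
\begin{equation}\label{poly}
 \|\pi\|_4\le4\Lambda^q\max_{\mathcal{R}}|\pi|,\qquad \max_{\mathcal{R}}|\pi|\le Cq^2N^{-1/2}|\bpi| .
\end{equation}
The first follows from Bernstein's growth inequality in each variable and from the Cauchy estimates on the polydisc of radii $8P_1$ and $8\beta_1$. By scaling, $\Lambda>1$ depends only on $I$. For the second, Markov's derivative inequality shows that $|\pi|$ exceeds half its maximum on a rectangle of relative sides $1/(Cq^2)$, which contains at least $N/(Cq^4)$ grid points. The factor $\Lambda^q$ is familiar from the extrapolation of analytic functions \cite{Demanet}. It requires us to show that the evidence keeps the degree low, as well as fitting the data.

Put $k=\lceil\ln N/(2\ln\Xi)\rceil$. By (\ref{small}), the Taylor polynomial $u_k$ of total degree $k$ satisfies $\|u-u_k\|_4\le\Xi^{-k}\le N^{-1/2}$. By Chebyshev's inequality, outside an event of probability at most $\sum_{q\ge k}2/l_q+O(1/N)$, which tends to zero, we have $\sigma^2N/2\le|\bepsilon|^2\le2\sigma^2N$, and the projection of $\bepsilon$ on every model with $q\ge k$ has squared length at most $2\sigma^2l_q$. We work outside this event. Uniformly for $q\ge k$,
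\begin{equation}\label{fit}
 |\hy_q-\bi{u}|^2\le1+2\sigma^2l_q .
\end{equation}
Therefore, $S_q$ and $|\hy_q|^2$ lie between $N/C$ and $CN$, and $S_k-S_q=|\hy_q-\hy_k|^2=O(l_q)$.

A change of variable in (\ref{evidence}) gives
\begin{equation}\fl
 Z_q=S_q^{-N/2}\Big(\frac{S_q}{|\hy_q|^2}\Big)^{l_q/2}
 \int_0^{|\hy_q|^2/|\by|^2}t^{l_q/2-1}(1-t)^{(N-l_q)/2-1}\,\rmd t .
\end{equation}
The beta distribution appearing here has mean $l_q/N\to0$. Hence, for $q\ge k$ and large $N$, the integral is at least half of the complete one. By Stirling's formula,
\begin{equation}\label{bic}
 2\ln Z_q=-N\ln S_q-l_q\ln(N/l_q)+O(l_q)\qquad(q\ge k),
\end{equation}
which is a penalty of the Schwarz type \cite{Schwarz}.

If $q\ge2k$, then $3l_k\le l_q\le N^{2/5}$, and (\ref{bic}) gives $2\ln(Z_q/Z_k)\le O(l_q)-(3/5-1/3)l_q\ln N<0$. Thus, $\hat q<2k$. Next, (\ref{evidence}) implies $Z_k\le Z_{\hat q}\le2S_{\hat q}^{-N/2}$. By using (\ref{bic}) for $Z_k$, we get $S_{\hat q}\le S_k+O(\ln^3N)$, and so $|\hy_{2k}-\hy_{\hat q}|^2=S_{\hat q}-S_{2k}=O(\ln^3N)$. By (\ref{fit}), also $|\hy_{\hat q}-\bi{u}|^2=O(\ln^3N)$. The application of (\ref{poly}) to $\hat u-u_k$ yields
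\begin{equation}
 \|\hat u-u\|_4\le CN^{-1/2+\ln\Lambda/\ln\Xi}\,(\ln N)^{7/2}.
\end{equation}
Since $\Lambda$ is independent of $P_1$, we can choose $\Xi$ first, to make $\ln\Lambda/\ln\Xi$ as small as we wish, and then $P_1$, to satisfy (\ref{small}). With (\ref{lip}), this proves the following result.

\begin{theorem}\label{th2}
Consider a classical monatomic gas with a pair potential satisfying (\ref{hard}). Fix $I$, $\nu>0$, and then a sufficiently small $P_1>0$. Given the $N$ data described above, select the degree by maximising the evidence (\ref{evidence}), and solve (\ref{fixed}) with the fitted polynomial. With probability tending to one as $N\to\infty$, the iteration converges and
\begin{equation}
 \max_{\mathcal{R}}\big(|\hat\rho-\rho|+|\hat c_p-c_p|\big)\le N^{-1/2+\nu}.
\end{equation}
\end{theorem}

\section{Unknown repulsive wall}
Theorem \ref{th2} relies on the regularity at $\beta=0$, which a soft wall destroys. To see what remains, we consider classical monatomic gases whose central pair potentials satisfy
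\begin{equation}\label{soft}
 v(r)\ge r^{-m}/M\quad(r<1),\qquad |v(r)|\le Mr^{-m}\quad(r\ge1),
\end{equation}
where $m>3$ and $M\ge3^{m/3}$ are fixed. Let $\Delta(\varepsilon)$ be the supremum of $\max_I|B-\tilde B|$ over the pairs of such potentials for which $\max_I|A_1-\tilde A_1|\le\varepsilon$. We put $\kappa=3/m$, $\omega=\sqrt{7/2}$, $\psi=B-\tilde B$, and
\begin{equation}
 F=L_1\psi=\big[(D-2)^2+\omega^2\big]\psi=\frac94(A_1-\tilde A_1).
\end{equation}
In this section, $\varepsilon$ is small and the constants are independent of $\varepsilon$ and of the potentials.

\subsection{Upper bound}
Since $B=2\pi\int(1-\rme^{-\beta v})r^2\,\rmd r$, it follows from (\ref{mayer}) and (\ref{soft}) that
\begin{equation}\label{psi}
 |\psi(\beta)|\le C(1+|\beta|)^\kappa\rme^{M\re\beta}\qquad(\re\beta>0).
\end{equation}
By the Cauchy estimates, $G=F\rme^{-M\beta}/(C\beta^3)$ is bounded by one in the half-plane $\re\beta>\beta_0/2$, and by $\sqrt\varepsilon$ on $I$. In this half-plane, the Green potential
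\begin{equation}
 U(\beta)=\int_I\ln\left|\frac{\beta+t-\beta_0}{\beta-t}\right|\rmd t
\end{equation}
is bounded and continuous, is harmonic outside $I$, and vanishes on the boundary. By the maximum principle, $\ln|G|\le U\ln\varepsilon/(2\max U)$. The identity $|\beta+t-\beta_0|^2-|\beta-t|^2=(2t-\beta_0)(2\re\beta-\beta_0)$ shows that $U\ge\re(1/\beta)/C$ for $\re\beta\ge\beta_0$. Hence, with $R^2=\ln(1/\varepsilon)/C_0$ and a sufficiently large constant $C_0$,
\begin{equation}\fl\label{F}
 |F(\beta)|\le C|\beta|^3\exp\big[M(1-2R^2/|\beta|^2)\re\beta\big]\le CR^3\exp\big[-R^2\re(1/\beta)\big]
\end{equation}
in the convex set $\Omega=\{\re\beta\ge\beta_0,\ |\beta|\le R\}$.

Let $\psi_0=a\beta^{2+\rmi\omega}+\bar a\beta^{2-\rmi\omega}$ be the homogeneous solution having the same value and derivative as $\psi$ at $\beta_0$. By variation of constants,
\begin{equation}
 \psi(\beta)-\psi_0(\beta)=\frac1\omega\int_{\beta_0}^{\beta}\Big(\frac\beta\zeta\Big)^2\sin\Big(\omega\ln\frac\beta\zeta\Big)F(\zeta)\,\frac{\rmd\zeta}{\zeta}.
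\end{equation}
On $I$, this is $O(\varepsilon)$. For $\beta\in\Omega$, the set $\{\zeta:\re(1/\zeta)\ge\re(1/\beta)\}$ is a disc containing $\beta_0$ and $\beta$, hence the segment joining them. By integrating along this segment and using (\ref{F}),
\begin{equation}\label{near}
 |\psi-\psi_0|\le CR^6\rme^{-\re\beta}\qquad(\beta\in\Omega).
\end{equation}

We claim that $\Sigma=|a|R^2$ is at most $CR^\kappa$; we may assume that $\Sigma\ge R^\kappa$. At $\beta_*=R\rme^{\rmi\pi/4}/2$, the two terms of $\psi_0$ have the different moduli $\Sigma\rme^{\pm\pi\omega/4}/4$. Therefore, (\ref{near}) gives $|\psi(\beta_*)|\ge\Sigma/C$. We compare this value with those on the boundary of $\Omega$, which we divide into three parts, using the harmonic measure at $\beta_*$.

On the vertical side, $|\psi|\le CR^\kappa$ by (\ref{psi}). Its measure $\vartheta$ is bounded away from zero, because $\Omega/R$ tends to a half-disc. On the arc where $\re\beta\ge6\ln R$, (\ref{near}) gives $|\psi|\le C\Sigma$. On the two remaining arcs, $|\psi|\le CR^6\Sigma$; by comparison with the disc $|\beta|<R$, their measure is $O(R^{-1}\ln R)$. Since $\ln|\psi|$ is subharmonic,
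\begin{equation}
 \ln\Sigma\le C+\vartheta\kappa\ln R+(1-\vartheta)\ln\Sigma+O(R^{-1}\ln^2R),
\end{equation}
which proves the claim. Consequently,
\begin{equation}\label{upper}
 \max_I|\psi|\le C(|a|+\varepsilon)\le CR^{\kappa-2}\le C[\ln(1/\varepsilon)]^{\kappa/2-1}.
\end{equation}

\subsection{Lower bound}
We first show which differences $\psi$ can be realised. Let $V(E)$ be real and smooth, vanish for $E\le-1$, tend to zero at infinity, and satisfy
\begin{equation}\label{slope}
 |V'(E)|\le\frac\kappa2|E|^{-1-\kappa}.
\end{equation}
Define $N_+(E)=E^{-\kappa}+V(E)$ for $E>0$, and $N_-(E)=|E|^{-\kappa}-1-V(E)$ for $-1<E<0$. Each is strictly monotone onto $(0,\infty)$ and lies between $1/2$ and $3/2$ times its value for $V=0$.

In the variable $t=r^3$, label the intervals $(0,1],(1,2],\ldots$ alternately by $+$ and $-$, and let $t_\pm$ be the length of the part of $(0,t]$ labelled $\pm$. On the intervals labelled $\pm$, define $v$ by $N_\pm(v)=t_\pm$. Since $t_+\ge t/2$ and $t_-\ge(t-1)/2$, we have $|v|^{-\kappa}\ge t/3$ everywhere. For $t\le1$, we also have $v>0$ and $v^{-\kappa}\le2t$. Thus, $v$ satisfies (\ref{soft}). The sets $\{v>E\}$, for $E>0$, and $\{v<E\}$, for $-1<E<0$, have lengths $N_+(E)$ and $N_-(E)$ in the variable $t$. If $\tilde v$ is the potential obtained with $V=0$, it follows that
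\begin{equation}\label{realise}
 \psi(\beta)=\frac{2\pi}{3}\beta\,\hat V(\beta),\qquad \hat V(\beta)=\int\rme^{-\beta E}V(E)\,\rmd E .
\end{equation}
In the rest of this section, a hat denotes this transform. For $\beta=\rmi t$, it is the Fourier transform of a tempered distribution.

It remains to make $\beta\hat V$ very close to a homogeneous solution on $I$, and as large as (\ref{slope}) allows. Let $n$ be a large integer, $R=2\sqrt n$, and $\Theta(\beta)=[(\beta-1)/(\beta+1)]^n$. This is the transform of a finite measure on $[0,\infty)$. It is bounded by $\rme^{-n/C}$ in a complex neighbourhood of $I$, and $\Theta(\rmi t)=(-1)^n\exp(-2\rmi n\arctan t)$. Let $\chi$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. We define $g_0$ by
\begin{equation}
 \hat g_0(\rmi t)=(\rmi t)^{1+\rmi\omega}\,[1-\chi(t/R)]\,\rme^{-\rmi t}/\Theta(\rmi t).
\end{equation}

The Fourier integral giving $g_0(E)$ extends over $|t|\ge R$ and has the phase $\Phi=t(E-1)+2n\arctan t$. For $E\le1/4$, we have $\Phi'\le E-1/2\le-1/4$. Uniformly in $n$, the $j$-th derivative of $\Phi'$ is $O(|t|^{-j})$ for $j\ge1$, and that of the amplitude is $O(|t|^{1-j})$. Therefore, each integration by parts gains a factor of order $|t|^{-1}(1+|E|)^{-1}$. Multiply $g_0$ by a fixed smooth function equal to one for $E\le0$ and to zero for $E\ge1/8$. The product, $g_1$, is a Schwartz function, each seminorm of which is $O(R^{-j})$ for every $j$.

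The difference $g=g_0-g_1$ is supported in $[0,\infty)$, and $\hat g(\rmi t)/(1+\rmi t)^2$ is bounded in $L^2$ uniformly in $n$. This quotient is the transform of a function supported in $[0,\infty)$. By the Plancherel theorem and the Cauchy--Schwarz inequality, $|\hat g(\beta)|\le C|1+\beta|^2/\sqrt{\re\beta}$ for $\re\beta>0$. Since $\beta^{1+\rmi\omega}$ is the transform of a tempered distribution supported in $[0,\infty)$, the formula
\begin{equation}\label{W}
 \hat W(\beta)=\beta^{1+\rmi\omega}-\Theta(\beta)\rme^{\beta}\hat g(\beta)
\end{equation}
defines a distribution $W$ supported in $[-1,\infty)$. On the imaginary axis,
\begin{equation}\label{Waxis}
 \hat W(\rmi t)=(\rmi t)^{1+\rmi\omega}\chi(t/R)+\Theta(\rmi t)\rme^{\rmi t}\hat g_1(\rmi t),
\end{equation}
so that $W$ is smooth and tends to zero at infinity.

The last term of (\ref{Waxis}) is bounded in the Schwartz space, because the derivatives of $\Theta(\rmi t)$ grow only as powers of $n$. The inverse transform of $(\rmi t)^{2+\rmi\omega}\chi(t)$ is $O((1+|E|)^{-3})$, as is seen by splitting the integral smoothly at $|t|=1/|E|$ and integrating the outer part four times by parts. By scaling,
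\begin{equation}
 |W'(E)|\le C\min(R^3,|E|^{-3})\le CR^{2-\kappa}|E|^{-1-\kappa}.
\end{equation}
Hence, $V=\delta\re W$ satisfies (\ref{slope}) with $\delta=R^{\kappa-2}/C$. By (\ref{realise}) and (\ref{W}), on $I$,
\begin{equation}
 \psi(\beta)=\frac{2\pi}{3}\delta\left[\beta^2\cos(\omega\ln\beta)+O(\rme^{-n/C})\right],
\end{equation}
and the Cauchy estimates give the same bound for two derivatives of the remainder. Therefore, $\max_I|F|\le C\rme^{-n/C}$, whereas $\max_I|\psi|\ge n^{\kappa/2-1}/C$. By taking $n=\lceil C\ln(1/\varepsilon)\rceil$ and recalling (\ref{upper}), we obtain the following result.

\begin{theorem}\label{th3}
For classical monatomic gases with pair potentials satisfying (\ref{soft}), and for all sufficiently small $\varepsilon$,
\begin{equation}
 C^{-1}[\ln(1/\varepsilon)]^{-1+3/(2m)}\le\Delta(\varepsilon)\le C[\ln(1/\varepsilon)]^{-1+3/(2m)},
\end{equation}
where $C$ depends only on $I$, $m$, and $M$.
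\end{theorem}

The upper bound justifies the use of model potentials: any potential satisfying (\ref{soft}) that reproduces $A_1$ closely enough also reproduces $B$, even if its shape is wrong. The lower bound shows that no method based on $A_1$ alone can guarantee a smaller order of error over this class.

\section{Example}
To first order in the density, the procedure of section \ref{polynomial} is the termwise conversion of a power series,
\begin{equation}\label{termwise}
 A_1=\sum_{j\ge0}a_j\beta^j,\qquad B=\frac94\sum_{j\ge0}\frac{a_j\beta^j}{(j-2)^2+7/2}.
\end{equation}
For a square well of unit depth, $B=B_0-B_1\rme^\beta$, where $B_0$ and $B_1$ are constants, and
\begin{equation}
 A_1=\frac{10}{3}B_0-B_1\Big(\frac{10}{3}-\frac43\beta+\frac49\beta^2\Big)\rme^\beta .
\end{equation}
For $j\ge1$, we find $a_j=-4B_1[(j-2)^2+7/2]/(9\,j!)$. Thus, (\ref{termwise}) returns $B$ without using the shape of the well.

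For the soft potential $r^{-12}$, $B$ is proportional to $\beta^{1/4}$ and no such series exists. Theorem \ref{th1} still applies. If the tail is only known to be bounded by $Mr^{-6}$, the exponent in theorem \ref{th3} is $-3/4$.

\section{Conclusions}
For classical rigid molecules with short-range forces, and for monatomic quantum gases with smooth short-range pair forces, the speed of sound determines all the virial coefficients. It therefore fixes the density and heat capacity in a dilute region and in the states analytically connected to it.

The accuracy attainable depends on what is known about the repulsive wall. For a dilute classical monatomic gas whose pair potential is bounded outside a hard core, the polynomial selected by the evidence gives the equation of state at almost the parametric rate. When soft walls are allowed, the worst-case error of the second virial coefficient, given its acoustic counterpart, decreases only logarithmically. This shows why volumetric and calorimetric data remain valuable in practice.

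Two questions are left open: the uniqueness for quantum gases having singular walls, and whether the higher acoustic coefficients improve the rate of theorem \ref{th3}.

\section*{References}
\begin{thebibliography}{99}
\bibitem{Lago} Lago S and Giuliano Albo P A 2008 {\it J. Chem. Thermodyn.} {\bf 40} 1558
\bibitem{TruslerLemmon} Trusler J P M and Lemmon E W 2017 {\it J. Chem. Thermodyn.} {\bf 109} 61
\bibitem{Estrada} Estrada-Alexanders A F, Trusler J P M and Zarari M P 1995 {\it Int. J. Thermophys.} {\bf 16} 663
\bibitem{Bruch} Bruch L W 1969 {\it Phys. Rev.} {\bf 178} 303
\bibitem{Boyd} Boyd M E and Mountain R D 1970 {\it Phys. Rev.} A {\bf 2} 2164
\bibitem{Gillis} Gillis K A and Moldover M R 1996 {\it Int. J. Thermophys.} {\bf 17} 1305
\bibitem{TWZ} Trusler J P M, Wakeham W A and Zarari M P 1997 {\it Mol. Phys.} {\bf 90} 695
\bibitem{Mana} Mana G, Giuliano Albo P A and Lago S 2013 Bayesian estimate of the degree of a polynomial given a noisy data sample {\it Preprint} arXiv:1307.4602
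\bibitem{Gull} Gull S F 1988 Bayesian inductive inference and maximum entropy {\it Maximum-Entropy and Bayesian Methods in Science and Engineering} vol 1 (Dordrecht: Kluwer) p 53
\bibitem{Ruelle} Ruelle D 1969 {\it Statistical Mechanics: Rigorous Results} (New York: Benjamin)
\bibitem{Ginibre} Ginibre J 1965 {\it J. Math. Phys.} {\bf 6} 238
\bibitem{PU} Poghosyan S and Ueltschi D 2009 {\it J. Math. Phys.} {\bf 50} 053509
\bibitem{Ransford} Ransford T 1995 {\it Potential Theory in the Complex Plane} (Cambridge: Cambridge University Press)
\bibitem{Keller} Keller J B and Zumino B 1959 {\it J. Chem. Phys.} {\bf 30} 1351
\bibitem{Gerard} G\'erard R and Tahara H 1996 {\it Singular Nonlinear Partial Differential Equations} (Braunschweig: Vieweg)
\bibitem{Demanet} Demanet L and Townsend A 2019 {\it Found. Comput. Math.} {\bf 19} 297
\bibitem{Schwarz} Schwarz G 1978 {\it Ann. Statist.} {\bf 6} 461
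\end{thebibliography}

\end{document}
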